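# How much can the Haar PX-DA algorithm gain in Bayesian multivariate regression with heavy-tailed errors?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the data augmentation (DA) algorithm and its Haar PX-DA version for multivariate linear regression, with errors that are a scale mixture of normals and the standard non-informative prior. The Haar step is known never to hurt. We ask how much it can help. Let $G$ be the largest ratio of the Dirichlet forms of the two chains. This number bounds the ratio of their spectral gaps and is within a factor of two of the largest ratio of their asymptotic variances. For a positive, twice continuously differentiable mixing density, we show that $G$ is governed by an explicit curvature index $\kappa$. Let $n$, $d$ and $k$ be the numbers of observations, responses and covariates. If $\kappa>0$, then $G\le 1+d/(2\kappa)+O(d/n)$ as $n\to\infty$, uniformly over non-degenerate data sets with a proper posterior. If $\kappa<0$ and $d$ is large, then $G$ grows exponentially in $n$ on suitable contaminated normal data. Under a tail condition, the coefficient $1/(2\kappa)$ is best possible as $d\to\infty$, and no bound linear in $d$ holds when $\kappa=0$. For Student's $t$ errors with $\nu\ge4/n$ degrees of freedom, $G$ lies between $1+d(n-k-d)/(n\nu)$ and $1+nd/(n\nu-2)$ for every non-degenerate data set with a proper posterior. Finally, we construct a mixing density for which Haar PX-DA is uniformly ergodic while DA is not geometrically ergodic.

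*Key words and phrases.* Asymptotic variance, Data augmentation algorithm, Dirichlet form, Parameter expansion, Robust multivariate regression, Spectral gap

## 1 Introduction

Suppose that the $d$-dimensional responses $y_1,\dots,y_n$ are modelled as

$$y_i=\beta^Tx_i+q_i^{-1/2}\,\Sigma^{1/2}z_i\ . \tag{1}$$

Here $x_i\in\mathbb R^k$ is known, the $z_i$ are standard normal vectors, the $q_i$ have a fixed *mixing density* $h$ on $\mathbb R_+=(0,\infty)$, and all the $z_i$ and $q_i$ are independent. The Gamma$(\nu/2,\nu/2)$ mixing density gives Student's $t$ errors. We assume throughout that $h$ is positive and twice continuously differentiable. The parameter $\theta=(\beta,\Sigma)$ has the improper prior $\pi(\theta)=|\Sigma|^{-(d+1)/2}$.

Let $X$ and $y$ have rows $x_i^T$ and $y_i^T$, put $\Lambda=(X:y)$, and let $c(y)$ be the normalizing constant of the posterior. We call the data *admissible* if $\Lambda$ has rank $d+k$, no row of $\Lambda$ is zero, and $c(y)<\infty$. When $X$ has rank $k$ and $n\ge d+k$, almost every $y$ is admissible (Fernández and Steel, 1999; Roy and Hobert, 2009, Proposition 1).

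Liu's (1996) data augmentation (DA) algorithm alternates between draws of $q=(q_1,\dots,q_n)$ and $\theta$. Roy and Hobert (2009) inserted a step that multiplies all the $q_i$ by one random number. By a theorem of Hobert and Marchev (2008), which builds on Liu and Wu (1999) and Meng and van Dyk (1999), the resulting Haar PX-DA algorithm is at least as good as DA. Roy and Hobert used this ordering to transfer geometric ergodicity from DA to Haar PX-DA. They also pointed out that the size of the improvement was known only from experiments.

Later work on this model has dealt mainly with geometric ergodicity (Hobert, Jung, Khare and Qin, 2018; Hamura, 2024; Li, Qin and Jones, 2024) and the trace-class property (Qin and Hobert, 2018; Hamura, 2026). The comparisons closest to ours are qualitative or local. Khare and Hobert (2011) ordered the eigenvalues of DA and sandwich operators in the compact case. For univariate $t$ errors, Hamura (2026) showed that DA is not trace-class although a collapsed sampler can be. Local rates of the corresponding EM algorithms for the $t$ model (Arslan, Constable and Kent, 1995; Meng and van Dyk, 1997) suggest a large-sample improvement by the factor $1+d/\nu$. We know of no earlier finite-sample upper bound on the improvement, and of no criterion for when it can be large.

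We provide both. Let $p(t)=e^th(e^t)$ be the density of $\log q_i$, let $\phi=-\log p$, and define

$$\kappa_\alpha=\inf_{t\in\mathbb R}\{\phi''(t)-\alpha\phi'(t)\}\ ,\qquad \kappa=\sup_{\alpha\in\mathbb R}\kappa_\alpha\ . \tag{2}$$

We measure the improvement by the *gain* $G$, the largest ratio of the Dirichlet forms of the two chains. Our main result is that the sign of $\kappa$ separates two very different regimes.

* If $\kappa>0$, then $G\le1+d/(2\kappa)+O(d/n)$ as $n\to\infty$, uniformly over admissible data.
* If $\kappa<0$, then for every large $d$, the gain is almost surely exponential in $n$ when the responses come from a suitable mixture of at most two normal distributions.

Under a tail condition on $h$, we also show that $1/(2\kappa)$ is the exact worst-case coefficient as $d\to\infty$, with the value $\infty$ when $\kappa=0$. For Student's $t$ errors $\kappa=\nu/2$, and for fixed $d$, $k$ and $\nu$ we find that $G=1+d/\nu+O(1/n)$ for *every* admissible data set. So the Haar step cannot repair slow mixing in the $t$ model unless $d/\nu$ is large.

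Section 2 defines the gain and shows that, when $n>d+k$, a reversible extra step that does not depend on the data can only rescale $q$. Section 3 contains the bounds that hold for all admissible data. Section 4 proves the exponential lower bound and the sharpness of $1/(2\kappa)$. Section 5 gives a mixing density with infinite gain, which shows that the transfer of geometric ergodicity cannot be reversed for general $h$.

## 2 The Two Algorithms and the Gain

Fix admissible data. The symbols $E$, $\mathrm{Var}$ and $\Pr$ refer to the joint posterior of $(\theta,q)$, or to a stationary chain. Write $f(y|q,\theta)$ for the normal likelihood given $q$, and put

$$r_i=r_i(\theta)=(y_i-\beta^Tx_i)^T\Sigma^{-1}(y_i-\beta^Tx_i)\ .$$

We discard the null set of $\theta$ on which some $r_i$ vanishes. Let $Q=\mathrm{diag}(q_1^{-1},\dots,q_n^{-1})$, $\Omega=(X^TQ^{-1}X)^{-1}$, $\mu=\Omega X^TQ^{-1}y$ and $S(q)=y^TQ^{-1}y-\mu^T\Omega^{-1}\mu$.

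We use the following facts from Roy and Hobert (2009, Sections 2 and 3). Given $q$, the matrix $\Sigma^{-1}$ is Wishart with $n-k$ degrees of freedom and scale $S(q)^{-1}$. Given $(q,\Sigma)$, the matrix $\beta$ is matrix normal with mean $\mu$, row covariance $\Omega$ and column covariance $\Sigma$. Up to a constant depending only on $(n,d,k)$, the integral $\int f(y|q,\theta)\pi(\theta)\,d\theta$ equals

$$L(q)=|\Omega|^{d/2}\,|Q|^{-d/2}\,|S(q)|^{-(n-k)/2}\ , \tag{3}$$

so $\pi(q|y)\propto L(q)\prod_ih(q_i)$. The function $L$ is unchanged when $q$ is multiplied by a positive scalar. Given $\theta$, the $q_i$ are independent with

$$\pi(q_i|\theta,y)\propto q_i^{d/2}e^{-q_ir_i/2}h(q_i)\ . \tag{4}$$

Set $t_i=\log q_i$, $s=n^{-1}\sum_it_i$ and $u=(t_1-s,\dots,t_n-s)$. Because $L$ depends on $q$ only through $u$,

$$\pi(s|u,y)\propto e^{-\Phi_u(s)}\ ,\qquad \Phi_u(s)=\sum_{i=1}^n\phi(u_i+s)\ . \tag{5}$$

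The DA algorithm draws $q$ from (4) and then draws a new $\theta$ given $q$. Between these two draws, the Haar PX-DA algorithm keeps $u$ and redraws $s$ from (5). This is Roy and Hobert's step written on the logarithmic scale. In particular, Haar PX-DA is itself a DA algorithm, with latent variable $u$.

Let $K$ and $K_*$ be the Markov operators of DA and Haar PX-DA. Both are self-adjoint and positive on $L^2$ of the posterior, and their Dirichlet forms are (Liu, Wong and Kong, 1994)

$$\mathcal E(g)=E\,\mathrm{Var}\{g(\theta)\,|\,q\}\ ,\qquad \mathcal E_*(g)=E\,\mathrm{Var}\{g(\theta)\,|\,u\}\ .$$

Thus $\mathcal E(g)\le\mathcal E_*(g)\le\mathrm{Var}(g)$. Define the gain by

$$G=\sup_g\frac{\mathcal E_*(g)}{\mathcal E(g)}\in[1,\infty]\ ,$$

where $g$ ranges over bounded functions that are not almost everywhere constant. Each form equals $\frac12E\{g(\theta')-g(\theta)\}^2$ for consecutive states $\theta,\theta'$ of the corresponding chain. By truncation and monotone convergence, $\mathcal E_*(g)\le G\,\mathcal E(g)$ therefore holds for unbounded $g$ as well.

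Let $\mathrm{gap}=\inf_g\mathcal E(g)/\mathrm{Var}(g)$. Let $\sigma^2(g)\in[0,\infty]$ be the asymptotic variance of ergodic averages of $g$ under DA. Define $\mathrm{gap}_*$ and $\sigma_*^2(g)$ likewise for Haar PX-DA. The next result interprets $G$. Its proof uses a standard variational formula (Caracciolo, Pelissetto and Sokal, 1990).

**Proposition 1.** *We have $\mathrm{gap}\le1/G$. If $G<\infty$, then $\mathrm{gap}\le\mathrm{gap}_*\le G\cdot\mathrm{gap}$. Moreover,*

$$G\le\sup_g\frac{\sigma^2(g)}{\sigma_*^2(g)}\le2G-1\ ,$$

*where the supremum is over non-constant, square integrable $g$ with $\sigma^2_*(g)<\infty$.*

*Proof.* The claims about gaps follow from the definitions. For $g$ with mean zero, the spectral theorem gives

$$\tfrac12\{\sigma^2(g)+\mathrm{Var}(g)\}=\sup_w\frac{\langle g,w\rangle^2}{\mathcal E(w)}\ ,$$

and the same holds for $K_*$. Hence the ratio $\{\sigma^2(g)+\mathrm{Var}(g)\}/\{\sigma_*^2(g)+\mathrm{Var}(g)\}$ is at most $G$. If $g=(I-K_*)w$, then the displayed quantity equals $\mathcal E_*(w)$ for $K_*$ and is at least $\mathcal E_*(w)^2/\mathcal E(w)$ for $K$. The supremum of the ratio is therefore exactly $G$. To finish, use $\mathrm{Var}(g)\le\sigma_*^2(g)\le\sigma^2(g)$. □

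One might hope to do much better with a different extra step. Any Markov transition function $R$ that is reversible with respect to $\pi(q|y)$ can be inserted between the two draws of DA. Write $\mathcal E_R$ for the Dirichlet form of the resulting chain. When $n=d+k$, we have $\pi(q|y)=\prod_ih(q_i)$, so redrawing $q$ from this density gives exact samples without looking at the data (Roy and Hobert, 2009). With one more observation, nothing of the kind is possible.

**Proposition 2.** *Fix $h$, $d$, $k$ and $n>d+k$. Suppose that a single transition function $R$ is reversible with respect to $\pi(q|y)$ for all admissible $(X,y)$. Then, for almost every $q$, the measure $R(q,\cdot)$ is concentrated on the positive multiples of $q$. Consequently $\mathcal E_R\le2\mathcal E_*-\mathcal E$, so the gain from $R$ is at most $2G-1$. If $R$ is a positive operator, then $\mathcal E_R\le\mathcal E_*$.*

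*Proof.* Choose admissible matrices $\Lambda_0,\Lambda_1,\dots$ that are dense among the matrices of rank $d+k$. Let $L_j$ and $\pi_j$ be the corresponding versions of $L$ and $\pi(q|y)$. The measures $M_j(dq,dq')=\pi_j(q)\,dq\,R(q,dq')$ are symmetric, and $dM_j/dM_0\propto L_j(q)/L_0(q)$. So for $M_0$-almost every $(q,q')$, the ratio $L_j(q')/L_j(q)$ does not depend on $j$. By continuity, $L(q')/L(q)$ is the same for every $\Lambda$ of rank $d+k$.

Take the columns of $\Lambda$ to be distinct coordinate vectors, indexed by $I$ for $X$ and by $J$ for $y$. Then

$$L(q)=\prod_{i=1}^nq_i^{d/2}\prod_{i\in I}q_i^{-d/2}\prod_{i\in J}q_i^{-(n-k)/2}\ .$$

Given $i\ne j$, we can arrange that $j\in J$ and $i\notin I\cup J$, because $n>d+k$. Replacing $j$ by $i$ in $J$ shows that $q_i'/q_i=q_j'/q_j$. This proves the first claim.

Now write $E(g|q)=m_0+m_1$, where $m_0=E(g|u)$. Since $Rm_0=m_0$ and $R$ is self-adjoint, $\mathcal E_R(g)=\mathcal E_*(g)-\langle m_1,Rm_1\rangle$. The remaining claims follow from $\|m_1\|^2=\mathcal E_*(g)-\mathcal E(g)$. □

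## 3 Bounds on the Gain for All Admissible Data

We begin with a dual description of $\kappa$. Call a real random variable $A$ *balanced* if it takes at most two values and $\mathbb E\,\phi'(A)=0$.

**Lemma 1.** *The index $\kappa$ is the infimum of $\mathbb E\,\phi''(A)$ over balanced $A$. In particular, $\kappa<\infty$. If $\kappa>-\infty$, then $\kappa=\kappa_\alpha$ for some $\alpha$.*

*Proof.* A probability density on $\mathbb R$ is not monotone, so $\phi'$ takes both signs and balanced variables exist. Let $v$ be the infimum. For balanced $A$ we have $\kappa_\alpha\le\mathbb E\{\phi''(A)-\alpha\phi'(A)\}=\mathbb E\,\phi''(A)$, so $\kappa\le v$.

Suppose that $v>-\infty$ and $\phi'(a)>0>\phi'(b)$. Giving $a$ and $b$ weights proportional to $1/\phi'(a)$ and $-1/\phi'(b)$ produces a balanced variable. Hence

$$\frac{\phi''(b)-v}{\phi'(b)}\le\frac{\phi''(a)-v}{\phi'(a)}\ .$$

Choose $\alpha$ between the supremum of the left side and the infimum of the right side. Then $\phi''-\alpha\phi'\ge v$ wherever $\phi'\ne0$. At a zero of $\phi'$, the same inequality follows by taking $A$ constant. Thus $\kappa_\alpha\ge v$. □

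In words, $\kappa$ is the least curvature that an average of translates of $\phi$ can have at a stationary point. If $\kappa\ge0$, then (5) is unimodal for every $u$. The inequality in the proof is a quantitative relative of the signed-ratio condition of Quah and Strulovici (2012). Lemma 1 gives the following values.

| Mixing density | $\kappa$ |
|---|---|
| Gamma$(\nu/2,\nu/2)$ | $\nu/2$ |
| Inverse gamma with shape $a$ | $a$ |
| Log-normal, where $\log q_i$ has variance $\tau^2$ | $1/\tau^2$ |
| $h(q)\propto q^{v-1}e^{-(aq+b/q)/2}$, with $a,b>0$ | $(v^2+ab)^{1/2}$ |
| $F$ | $0$ |
| Log-$t$, or any $h$ for which $p$ has a non-degenerate local minimum | negative |

The next lemma rests on the fact that the Fisher information about $s$ in $\pi(\theta|u,s,y)$ is exactly $nd/2$, whatever $h$ and the data may be.

**Lemma 2.** *For bounded $g$, the function $m_u(s)=E(g\,|\,u,s)$ is continuously differentiable in $s$, and*

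$$m_u'(s)^2\le\frac{nd}2\,\mathrm{Var}(g\,|\,u,s)\ .$$

*Proof.* Put $W=\sum_ie^{u_i}r_i(\theta)$. Since $L$ does not depend on $s$, there is a function $B_u$ such that

$$\pi(\theta|u,s,y)=B_u(\theta)\exp\{nds/2-e^sW/2\}\ .$$

This exponential family integrates to one for every real $s$. Hence $E(e^{-xe^sW/2}\,|\,u,s)=(1+x)^{-nd/2}$ for $x>-1$, which means that $e^sW$ is conditionally $\chi^2_{nd}$. Differentiating under the integral gives $m_u'(s)=-\frac12\mathrm{Cov}(g,e^sW\,|\,u,s)$. Now apply the Cauchy–Schwarz inequality. □

Lower bounds on $G$ come from the function $\ell=\ell(\theta)=d^{-1}\log|\Sigma|$. Since $S$ is homogeneous of degree one, Bartlett's decomposition gives

$$\ell=s+d^{-1}\log|S(e^{u_1},\dots,e^{u_n})|-\xi\ , \tag{6}$$

where $\xi$ is independent of $q$. The variable $\xi$ is distributed as $d^{-1}\sum_{j=1}^d\log\chi^2_{n-k-j+1}$, with independent summands.

**Lemma 3.** *If $n>d+k$, then $G\ge1+\frac12d(n-k-d)\,E\,\mathrm{Var}(s|u)$.*

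*Proof.* By (6), $\mathcal E(\ell)=\mathrm{Var}(\xi)$ and $\mathcal E_*(\ell)=\mathrm{Var}(\xi)+E\,\mathrm{Var}(s|u)$. Appendix A shows that $\mathrm{Var}(\xi)\le2/\{d(n-k-d)\}$. □

For the upper bound we combine Lemma 2 with a one-dimensional Poincaré inequality, as in two-scale arguments (Grunewald, Otto, Villani and Westdickenberg, 2009).

**Theorem 1.** *If $n\kappa_\alpha>\alpha^2$, then every admissible data set satisfies*

$$G\le1+\frac{nd}{2(n\kappa_\alpha-\alpha^2)}\ .$$

*In particular, if $\kappa>0$, then $G\le1+d/(2\kappa)+O(d/n)$ as $n\to\infty$, with constants that depend only on $h$.*

*Proof.* For every $u$ we have $\Phi_u''-\alpha\Phi_u'\ge n\kappa_\alpha$. Lemma 6(a) in Appendix B and Lemma 2 give

$$\mathcal E_*(g)-\mathcal E(g)=E\,\mathrm{Var}\{m_u(s)\,|\,u\}\le\frac{E\,m_u'(s)^2}{n\kappa_\alpha-\alpha^2}\le\frac{nd}{2(n\kappa_\alpha-\alpha^2)}\,\mathcal E(g)\ .$$

For the last claim, take the $\alpha$ supplied by Lemma 1. □

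**Corollary 1.** *For Student's $t$ errors with $\nu>0$ degrees of freedom, every admissible data set satisfies*

$$1+\frac{d(n-k-d)}{n\nu}\ \le\ G\ \le\ \begin{cases}1+\dfrac{nd}{n\nu-2}&\text{if }n\nu\ge4\ ,\\[2ex]1+\dfrac{8d}{n\nu^2}&\text{if }n\nu<4\ .\end{cases}$$

*Consequently, DA has a positive spectral gap if and only if Haar PX-DA does.*

*Proof.* Here $\phi(t)=\frac\nu2(e^t-t)$ up to a constant, so $\kappa_\alpha=\alpha\nu/2$ for $0\le\alpha\le1$. Apply Theorem 1 with $\alpha=\min\{1,n\nu/4\}$. Given $u$, the variable $e^s$ is gamma with shape $n\nu/2$. Thus $\mathrm{Var}(s|u)=\psi'(n\nu/2)\ge2/(n\nu)$, where $\psi'$ is the trigamma function. Lemma 3 gives the lower bound when $n>d+k$, and that bound is trivial when $n=d+k$. □

For example, if $(n,d,k,\nu)=(200,10,3,4)$, then $3.33\le G\le3.51$ for all admissible data.

The upper bound can be attained exactly, even by the ratio of spectral gaps. Take $d=1$ and no covariates, a case in which the proof is unchanged. Let $|y_i|=1$ for all $i$, and let $n\nu>4$. Then $u$ is independent of $\theta$, so $\mathrm{gap}_*=1$. The square integrable function $r=1/\Sigma$ satisfies $Kr=n(\nu+r)/(n\nu+n-2)$. Hence $1/\mathrm{gap}\ge1+n/(n\nu-2)$, and Corollary 1 forces equality.

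## 4 Exponential Gains and the Sharpness of the Index

We now build data sets from a balanced variable $A$. Fix $k$ and any bounded sequence $x_1,x_2,\dots$ in $\mathbb R^k$ whose first $k$ terms are linearly independent. Generate

$$y_i=e^{-A_i/2}Z_i\ ,\qquad i=1,2,\dots, \tag{7}$$

where the $A_i$ are copies of $A$, the $Z_i$ are $\mathrm N_d(0,I)$, and all are independent. These contaminated normal data are then analyzed with the mixing density $h$. They are almost surely admissible for all $n\ge d+k$. The symbols $\mathbb E$ and $\mathbb P$, and the words "almost surely", refer to (7). Every threshold on $d$ in this section is independent of $k$ and the covariates.

Let $N=\log(|Z_1|^2/d)$, taken independent of $A$. Let $\gamma_d$ be its density (see Appendix A), and put $T=A-N$. Define $T_i(\theta)=\log(d/r_i)-\ell$. A direct calculation shows that the $\mathrm N_d(\beta^Tx_i,e^{-t}\Sigma)$ density at $y_i$ equals

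$$C_d\,e^{dT_i(\theta)/2}\,\gamma_d\big(t-T_i(\theta)-\ell\big)\ ,\qquad C_d=\Gamma(d/2)(\pi d)^{-d/2}\ . \tag{8}$$

Let $\rho$ be a positive, continuous, integrable function on $\mathbb R$, and set $\rho_d(x)=\mathbb E\,\rho(x+N)$. Integrating (8) against $\rho(t)\,dt$ gives

$$f_\rho(y_i|\theta)=C_d\,e^{dT_i(\theta)/2}\,\rho_d\big(T_i(\theta)+\ell\big)\ . \tag{9}$$

For fixed $\ell$, this is an increasing function of $T_i(\theta)$, because normal densities decrease in $r_i$. For an interval $I$, put

$$c_\rho(I)=\int_{\{\ell\in I\}}\prod_{i=1}^nf_\rho(y_i|\theta)\,\pi(\theta)\,d\theta\ ,$$

so that $c_p(\mathbb R)=c(y)$. Finally, let $H_d=\log C_d+\frac d2\,\mathbb E\,T$. This constant will cancel from all ratios.

The next two lemmas are estimates for a misspecified posterior, in the spirit of Berk (1966). The first has to allow for an unbounded likelihood and a non-compact parameter space.

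**Lemma 4.** *Suppose that $I$ is compact, or that $I=\mathbb R$ and $\rho$ vanishes at infinity. For each $\epsilon>0$ and all large $d$, almost surely,*

$$\limsup_{n\to\infty}\frac1n\log c_\rho(I)\le H_d+\sup_{\ell\in I}\mathbb E\log\rho(A+\ell)+\epsilon\ .$$

*Also, for every $d$, almost surely, $\limsup_n n^{-1}\log c(y)\le H_d+\log(1+\sqrt d)$.*

*Proof.* We first show that, for every $d$, every $\eta>0$, every interval $I$ and every positive, continuous, integrable $\rho$, almost surely,

$$\limsup_{n\to\infty}\frac1n\log c_\rho(I)\le H_d+\sup_{\ell\in I}\mathbb E\log\{\eta+\rho_d(T+\ell)\}\ . \tag{10}$$

The set of values of $y_i$ for which $T_i(\theta)\ge z$ is an ellipsoid with the same volume as the ball $\{|y_i|^2\le de^{-z}\}$. Under (7), the density $f_0$ of $y_i$ is bounded and radially decreasing, so the ball has at least as much probability as the ellipsoid. That is,

$$\mathbb P\{T_i(\theta)\ge z\}\le\mathbb P(T\ge z)\qquad\text{for all }i,\ \theta\text{ and }z\ .$$

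These events are defined by quadratic inequalities in $(x_i,y_i)$, which form a Vapnik–Chervonenkis class. Over such a class, empirical frequencies of independent observations differ from their expectations by $o(1)$, uniformly and almost surely. The observations need not be identically distributed (Pollard, 1990, Theorem 8.3).

Fix $\delta\in(0,1)$, and put $n_0=d+k$, $n'=n-n_0$ and $m=\lceil\delta n'\rceil$. Almost surely, for all large $n$, all $\theta$ and all $z$,

$$\#\{n_0<i\le n:T_i(\theta)\ge z\}\le n'\,\mathbb P(T\ge z)+m\ .$$

Define the decreasing function $\tau$ on $(0,1)$ by $\mathbb P\{T\ge\tau(v)\}=v$. Then the $(m+j)$th largest of $T_{n_0+1}(\theta),\dots,T_n(\theta)$ is at most $\tau(j/n')$. Set aside the first $n_0$ observations, together with the $m$ others for which $T_i(\theta)$ is largest. Bounding each remaining factor by the monotonicity of (9), we obtain

$$c_\rho(I)\le U_n\,\sup_{\ell\in I}\prod_{j=1}^{n'-m}C_d\,e^{d\tau(j/n')/2}\big\{\eta+\rho_d\big(\tau(j/n')+\ell\big)\big\}\ . \tag{11}$$

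Here

$$U_n=\sum_J\int\prod_{i\in\{1,\dots,n_0\}\cup J}f_\rho(y_i|\theta)\,\pi(\theta)\,d\theta\ ,$$

and $J$ runs over the subsets of $\{n_0+1,\dots,n\}$ of size $m$.

Let $c_0$ be the corresponding integral for the first $n_0$ observations alone. It is almost surely finite, by posterior propriety for the mixing distribution obtained by normalizing $\rho$. Also $\mathbb E f_\rho(y_i|\theta)\le B:=\|f_0\|_\infty\int\rho$ for every $\theta$. By Tonelli's theorem,

$$\mathbb E(U_n\,|\,y_1,\dots,y_{n_0})\le c_0\binom{n'}mB^m\ .$$

Markov's inequality and the Borel–Cantelli lemma now give $U_n\le n^2c_0\binom{n'}mB^m$ for all large $n$. The exponential growth rate of this bound tends to zero with $\delta$.

The function $\tau$ is continuous, monotone and integrable. The functions $x\mapsto\log\{\eta+\rho_d(x+\ell)\}$, for $\ell\in\mathbb R$, are uniformly bounded and equicontinuous. So $n^{-1}$ times the logarithm of the product in (11) converges, uniformly in $\ell$, to

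$$\int_0^{1-\delta}\Big[\log C_d+\frac d2\tau(v)+\log\{\eta+\rho_d(\tau(v)+\ell)\}\Big]dv\ .$$

Letting $\delta\to0$ along a sequence proves (10).

By Appendix A, $\rho_d\le\sqrt d\int\rho$. Taking $\rho=p$, $I=\mathbb R$ and $\eta=1$ in (10) gives the second claim.

For the first claim, Appendix A shows that $\rho_d\to\rho$ uniformly on compact sets as $d\to\infty$, and uniformly on $\mathbb R$ when $\rho$ vanishes at infinity. It also shows that $\mathbb P(|N|>x)$ is exponentially small in $d$ for each $x>0$. Hence, in both cases of the lemma,

$$\mathbb E\log\{\eta+\rho_d(T+\ell)\}\to\mathbb E\log\{\eta+\rho(A+\ell)\}\qquad\text{uniformly in }\ell\in I\ .$$

In both cases, the supremum of the limit over $I$ decreases to $\sup_{\ell\in I}\mathbb E\log\rho(A+\ell)$ as $\eta\to0$. Choose $\eta$ small and then $d$ large. □

For $\eta>0$, let $D_\eta=\{t\in\mathbb R^n:|t_i-A_i|\le\eta\text{ for all }i\}$.

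**Lemma 5.** *Fix $\eta,\epsilon>0$. For all large $d$ and every neighborhood $U$ of $\theta_0=(0,I)$, almost surely,*

$$\liminf_{n\to\infty}\frac1n\log\int_U\int_{D_\eta}f(y|q,\theta)\,\pi(\theta)\,dt\,d\theta\ge H_d-\epsilon\ .$$

*Proof.* Restrict $\theta$ to the Euclidean ball of radius $1/n$ about $\theta_0$, whose prior mass is only polynomially small in $n$. The covariates are bounded. So on this ball, and for $t\in D_\eta$,

$$|\log f(y|q,\theta)-\log f(y|q,\theta_0)|\le\frac Cn\sum_{i=1}^n(1+|y_i|^2)=O(1)\ .$$

Let $w(x)=\int_{-\eta}^\eta\gamma_d(x+v)\,dv$. By (8) and the strong law of large numbers,

$$\frac1n\log\int_{D_\eta}f(y|q,\theta_0)\,dt\to H_d+\mathbb E\log w(N)\ .$$

It remains to show that $\mathbb E\log w(N)\to0$ as $d\to\infty$. If $|x|\le\eta/2$, then $1\ge w(x)\ge\mathbb P(|N|\le\eta/2)\to1$. For all $x$, the formula for $\gamma_d$ gives $0\le-\log w(x)\le C_\eta\,d\,(1+|x|+e^x)$. The second moment of $1+|N|+e^N$ is bounded in $d$, and $\mathbb P(|N|>\eta/2)$ is exponentially small. By the Cauchy–Schwarz inequality, the contribution of $\{|N|>\eta/2\}$ tends to zero. □

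In the next two proofs we write $\Psi(\ell)=\mathbb E\,\phi(A+\ell)$. When $\kappa<0$, the idea is to choose $A$ so that the posterior of $\ell$ has a valley at zero. The DA chain must pass through this valley, whereas the Haar step can jump over it.

**Theorem 2.** *Suppose that $\kappa<0$. There are a balanced variable $A$, an $\epsilon>0$ and a $d_0$, depending only on $h$, with the following property. For every $d\ge d_0$, the data (7) almost surely satisfy $G\ge e^{\epsilon n}$ for all large $n$.*

*Proof.* By Lemma 1, we can choose $A$ with $\Psi'(0)=0$ and $\Psi''(0)<0$. Choose $b,\epsilon>0$ such that $\Psi(\pm b)<\Psi(0)-6\epsilon$. Then choose $\delta\in(0,1)$ such that $\Psi\ge\Psi(0)-\epsilon$ on $[-\delta,\delta]$. Put $H=H_d-\Psi(0)$, and let $g$ be the indicator of $\{\ell>0\}$. The estimates below hold for all large $d$ and, almost surely, for all large $n$.

*The DA chain.* Let $\ell$ and $\ell'$ be the values at consecutive states of the stationary DA chain. Then

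$$\mathcal E(g)=\Pr(\ell\le0<\ell')\le\Pr(|\ell|\le\delta)+\Pr(\ell'-\ell>\delta)\ .$$

Lemma 4 gives $c(y)\Pr(|\ell|\le\delta)=c_p([-\delta,\delta])\le e^{n(H+2\epsilon)}$.

The two states are independent and identically distributed given the intermediate $q$. By (6), $\ell'-\ell$ is thus the difference of two independent copies of $\xi$. Inequality (16) in Appendix A and the second claim of Lemma 4 give

$$c(y)\Pr(\ell'-\ell>\delta)\le\exp\Big[n\Big\{H_d+\log(1+\sqrt d)+1-\frac{d\delta^2}{20}\Big\}\Big]\le e^{nH}\ .$$

Therefore

$$c(y)\,\mathcal E(g)\le2e^{n(H+2\epsilon)}\ . \tag{12}$$

*The Haar PX-DA chain.* Put $P_+(u)=\Pr(\ell>0\,|\,u)$ and $P_-=1-P_+$. Then

$$\mathcal E_*(g)=E(P_+P_-)\ge\tfrac12E\min\{P_+,P_-\}\ .$$

By continuity of $\phi$ and the strong law, there is an $\eta>0$ such that, for both signs,

$$\prod_{i=1}^np(t_i\pm b)\ge e^{-n\{\Psi(0)-5\epsilon\}}\qquad\text{for all }t\in D_\eta\ .$$

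Restrict the measure $f(y|q,\theta)\pi(\theta)\,d\theta\,dt$ to $\{|\ell|<b\}\times D_\eta$, and let $\zeta$ be its image under the map to $u$. By Lemma 5, the total mass of $\zeta$ is at least $e^{n(H_d-\epsilon)}$.

Consider the two maps

$$(\beta,\Sigma,t)\mapsto(\beta,\,e^{\pm b}\Sigma,\,t_1\pm b,\dots,t_n\pm b)\ .$$

They preserve $u$, the likelihood $f(y|q,\theta)$ and the measure $\pi(\theta)\,d\theta\,dt$. They send $\{|\ell|<b\}$ into $\{\ell>0\}$ and $\{\ell<0\}$, respectively. The unnormalized posterior of $(\theta,t)$ is $f(y|q,\theta)\pi(\theta)\prod_ip(t_i)$. So each of the two measures $c(y)P_\pm(u)\,\pi(du|y)$ dominates $e^{-n\{\Psi(0)-5\epsilon\}}\zeta$. Their minimum does too, and hence

$$c(y)\,\mathcal E_*(g)\ge\tfrac12e^{n(H+4\epsilon)}\ . \tag{13}$$

Dividing (13) by (12) gives $G\ge\frac14e^{2\epsilon n}$. □

By Proposition 1, DA has an exponentially small spectral gap on these data. Moreover, some posterior expectation is estimated exponentially more efficiently by Haar PX-DA than by DA. The theorem does not assert that Haar PX-DA mixes rapidly on these data.

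To treat $\kappa\ge0$, we use a tail condition:

$$\exp\{-\phi+\lambda_0\phi''\}\ \text{ is bounded and integrable for some }\lambda_0>0\ . \tag{14}$$

It holds for the first five families in the table of Section 3.

**Theorem 3.** *Suppose that $\kappa\ge0$ and that (14) holds. For each $\kappa'>\kappa$, there are a balanced variable $A$ and a $d_0$ such that, for every $d\ge d_0$, the data (7) almost surely satisfy*

$$\liminf_{n\to\infty}G\ge1+\frac d{2\kappa'}\ .$$

*Proof.* Put $\epsilon=(\kappa'-\kappa)/4$. Lemma 1 supplies an $\alpha$ with $\phi''-\alpha\phi'\ge0$, and an $A$ with $\Psi'(0)=0$ and $\Psi''(0)<\kappa+\epsilon$.

The function $e^{-\alpha t}\phi'(t)$ is non-decreasing and takes both signs. So $p$ is monotone in each tail and vanishes at infinity, and $\Psi(\ell)\to\infty$ as $|\ell|\to\infty$. The function $e^{-\alpha\ell}\Psi'(\ell)$ is also non-decreasing, so the minimizers of $\Psi$ form an interval that contains zero. On this interval $\Psi''=\Psi''(0)$, since both sides vanish if the interval is not a single point.

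It follows that $\Delta=\Psi-\Psi(0)$ is non-negative, and is bounded away from zero on the closed set $\{\Psi''\ge\kappa+\epsilon\}$. Condition (14) gives $\lambda_0\Psi''\le\Psi+C$, so $\Psi''\le C'\Delta$ on that set for some $C'>0$. Choose a positive $\lambda<\min\{\lambda_0,1/C'\}$. Considering that set and its complement separately, we get

$$\sup_{\ell\in\mathbb R}\{-\Psi(\ell)+\lambda\Psi''(\ell)\}\le-\Psi(0)+\lambda(\kappa+\epsilon)\ . \tag{15}$$

Let $\rho=pe^{\lambda\phi''}=p^{1-\lambda/\lambda_0}(pe^{\lambda_0\phi''})^{\lambda/\lambda_0}$. This function vanishes at infinity, and it is integrable by Hölder's inequality. For all large $d$ and, almost surely, all large $n$, we have

$$c_\rho(\mathbb R)\le e^{n\{H_d-\Psi(0)+\lambda(\kappa+2\epsilon)\}}\qquad\text{and}\qquad c(y)\ge e^{n\{H_d-\Psi(0)-\lambda\epsilon\}}\ .$$

The first bound follows from Lemma 4 and (15). For the second, choose $\eta$ so small that eventually $\prod_ip(t_i)\ge e^{-n\{\Psi(0)+\lambda\epsilon/2\}}$ on $D_\eta$, and apply Lemma 5.

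Since $\Phi_u''(s)=\sum_i\phi''(t_i)$, the ratio of these two integrals is a posterior expectation:

$$E\,e^{\lambda\Phi_u''(s)}=\frac{c_\rho(\mathbb R)}{c(y)}\le e^{n\lambda(\kappa+3\epsilon)}\ .$$

Write $x_+=\max\{x,0\}$. By Jensen's inequality, for large $n$,

$$E\,\Phi_u''(s)_+\le\lambda^{-1}\log\big\{1+E\,e^{\lambda\Phi_u''(s)}\big\}\le n\kappa'\ .$$

Lemma 6(b) and another use of Jensen's inequality give $E\,\mathrm{Var}(s|u)\ge1/(n\kappa')$. Lemma 3 completes the proof. □

For fixed $h$ and $k$, let $\bar G_d=\limsup_{n\to\infty}\sup G$, where the supremum is over all admissible data sets with $n$ observations and $d$ responses. Theorems 1, 2 and 3 combine as follows.

**Corollary 2.** *If $\kappa>0$, then $\bar G_d\le1+d/(2\kappa)$ for every $d$. If $\kappa<0$, then $\bar G_d=\infty$ for all large $d$. If (14) holds, then*

$$\lim_{d\to\infty}\frac{\bar G_d}d=\begin{cases}1/(2\kappa)&\text{if }\kappa>0\ ,\\ \infty&\text{if }\kappa\le0\ .\end{cases}$$

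## 5 A Mixing Density with Infinite Gain

The results of Section 4 require large $d$ and specially chosen data. Our last example works in any given dimension and for all admissible data, and it separates the convergence rates themselves.

Fix $d$ and $a>d/2$. Let $\omega$ be a smooth probability density with compact support in $(1/2,1)$. Put $\lambda_1=1/4$, $\lambda_{j+1}=\lambda_j^2$ and $w_j=\exp(-\lambda_j^{-1/4})$. Let $h$ be the density proportional to

$$h_0(x)=x^{-a-1}e^{-1/x}+\sum_{j=1}^\infty\frac{w_j}{\lambda_j}\,\omega\Big(\frac x{\lambda_j}\Big)\ .$$

This is an inverse gamma density with a sequence of very small bumps added near the origin. It is smooth and positive, it satisfies $\int x^{d/2}h(x)\,dx<\infty$, and it vanishes at the origin faster than every power of $x$.

**Theorem 4.** *For this $h$ and every admissible data set, the DA chain is not geometrically ergodic. The Haar PX-DA chain is uniformly ergodic: from any starting point, its total variation distance from the posterior after $m$ steps is at most $(1-\epsilon)^{\lfloor m/2\rfloor}$, where $\epsilon>0$ depends only on $h$, $n$, $d$ and $k$. In particular, $G=\infty$.*

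*Proof.* We begin with Haar PX-DA. The function $b(x)=x^{a+1}h_0(x)$ is bounded by some $M$, is at least $e^{-1}$ on $[1,\infty)$, and vanishes at the origin faster than every power. Put $v_i=q_i/\min_jq_j$. Then every $v_i$ is at least one, and some $v_i$ equals one. After the Haar step, the smallest weight has density proportional to $x^{-na-1}\prod_ib(xv_i)$. Whatever $q$ was, the expected reciprocal of this weight is therefore at most

$$C_1=na\,e^nM^{n-1}\int_0^\infty x^{-na-2}b(x)\,dx<\infty\ .$$

Let $V(\theta)=\sum_ir_i$. In proving their Lemma 1, Roy and Hobert (2009) show that

$$E(V\,|\,q)\le(n+d-k)\sum_{i=1}^nq_i^{-1}\ ,$$

an inequality that does not involve $h$. Hence $K_*V\le l/2$ everywhere, where $l=2n(n+d-k)C_1$. From any state, the chain thus enters $\{V\le l\}$ in one step with probability at least $1/2$.

On this set we use the minorization of Hobert et al. (2018): the density (4) is at least $q_i^{d/2}e^{-lq_i/2}h(q_i)\big/\int x^{d/2}h(x)\,dx$. The two-step kernel therefore satisfies Doeblin's condition with

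$$\epsilon=\frac12\left\{\frac{\int x^{d/2}e^{-lx/2}h(x)\,dx}{\int x^{d/2}h(x)\,dx}\right\}^n\ .$$

This proves the claim about Haar PX-DA.

We turn to DA. A reversible, geometrically ergodic chain has a positive spectral gap (Roberts and Rosenthal, 1997, Theorem 2.1). The DA chain has the same gap as the chain $q\to\theta\to q'$ (Liu et al., 1994). Let $I_j=(\lambda_j/2,\lambda_j)$ and $B_j=I_j^n$. These sets are disjoint and have positive posterior probability, so their probabilities tend to zero. Their indicators will show that the gap is zero once we prove that

$$\inf_{q\in B_j}\Pr(q'\in B_j\,|\,q)\to1\qquad\text{as }j\to\infty\ .$$

If $(\beta,\Sigma)\sim\pi(\cdot\,|q,y)$, then $(\beta,\Sigma/\lambda_j)\sim\pi(\cdot\,|q/\lambda_j,y)$. By Scheffé's theorem, the distributions $\pi(\cdot\,|v,y)$ with $v\in[1/2,1]^n$ form a compact set in total variation. Under each of them, all the $r_i$ are almost surely positive and finite. So for each $\delta>0$ there is a $C$ such that, for all $j$ and all $q\in B_j$,

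$$\Pr\big(C^{-1}\le\lambda_jr_i\le C\text{ for all }i\,\big|\,q\big)\ge1-\delta\ .$$

Fix $r$ with $C^{-1}\le\lambda_jr\le C$, and consider the integral of $x^{d/2}e^{-xr/2}h_0(x)$. The interval $I_j$ contributes at least

$$(\lambda_j/2)^{d/2}e^{-C/2}\exp(-\lambda_j^{-1/4})\ .$$

The rest of the integral has three sources.

* Bumps with index less than $j$ lie above $\lambda_j^{1/2}/2$. They contribute $O\big(\exp\{-\lambda_j^{-1/2}/(4C)\}\big)$.
* Bumps with index greater than $j$ contribute at most $\sum_{i>j}w_i=O\big(\exp\{-\lambda_j^{-1/2}\}\big)$.
* The inverse gamma term contributes $O\big(\exp\{-(C\lambda_j)^{-1/2}\}\big)$, because $1/(2x)+xr/2\ge\sqrt r$ and $a>d/2$.

All three are negligible compared with the contribution of $I_j$. By (4), each $q_i'$ falls in $I_j$ with probability tending to one, uniformly over such values of $r_i$. Since $\delta$ was arbitrary, the gap of DA is zero. Finally, $\mathrm{gap}_*>0$, so Proposition 1 gives $G=\infty$. □

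Hobert et al. (2018) prove that DA is geometrically ergodic if $\int x^{d/2}h(x)\,dx<\infty$ and, for every $c>0$, the ratio $h(x)/x^c$ is strictly increasing near the origin. Theorem 4 also shows that their monotonicity requirement cannot be replaced by $h(x)/x^c\to0$.

## Appendices

### A Distributional facts

**The logarithm of a chi-squared variable.** The density of $N=\log(\chi_d^2/d)$ is

$$\gamma_d(x)=\gamma_d(0)\exp\Big\{-\frac d2(e^x-1-x)\Big\}\ ,\qquad\gamma_d(0)=\frac{(d/2)^{d/2}e^{-d/2}}{\Gamma(d/2)}\ .$$

Stirling's formula gives $1/5\le\gamma_d(0)\le\sqrt d$. For each $\delta>0$, both $\mathbb P(|N|>\delta)$ and $\sup_{|x|>\delta}\gamma_d(x)$ decay exponentially in $d$. The moments $\mathbb E N^2$ and $\mathbb E e^{2N}$ are bounded in $d$.

For positive, integrable $\rho$, the part of $\rho_d(x)=\int\rho(x+v)\gamma_d(v)\,dv$ that comes from $|v|>\delta$ is at most $\sup_{|v|>\delta}\gamma_d(v)\int\rho$. So if $\rho$ is also continuous, then $\rho_d\to\rho$ uniformly on compact sets. The convergence is uniform on $\mathbb R$ if $\rho$ vanishes at infinity.

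**The Wishart determinant.** Let $\xi$ be as in (6), and put $a_j=(n-k-j+1)/2$. The trigamma function is decreasing. It satisfies $\psi'(x)\ge1/x$ for $x>0$ and $\psi'(x)\le1/(x-\frac12)$ for $x>\frac12$. Hence, for $n>d+k$,

$$\mathrm{Var}(\xi)=\frac1{d^2}\sum_{j=1}^d\psi'(a_j)\le\frac2{d(n-k-d)}\ .$$

Let $\xi'$ be an independent copy of $\xi$, and let $0<\lambda<a_d$. Markov's inequality gives

$$\Pr(\xi-\xi'>\delta)\le e^{-\lambda d\delta}\prod_{j=1}^d\frac{\Gamma(a_j+\lambda)\Gamma(a_j-\lambda)}{\Gamma(a_j)^2}\le\exp\{-\lambda d\delta+d\lambda^2\psi'(a_d-\lambda)\}\ .$$

Suppose that $0<\delta<1$ and $n\ge3(d+k)$, and take $\lambda=n\delta/10$. Then $\psi'(a_d-\lambda)\le5/n$, so

$$\Pr(\xi-\xi'>\delta)\le e^{-nd\delta^2/20}\ . \tag{16}$$

### B Two inequalities on the line

Part (a) below is a special case of the variational bound of Chen and Wang (1997). Part (b) is a form of the Cramér–Rao inequality. We include proofs to make clear that no tail conditions are needed.

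**Lemma 6.** *Let $s$ have density $e^{-\Phi}$ on $\mathbb R$, where $\Phi$ is twice continuously differentiable.*

*(a) If $\Phi''-\alpha\Phi'\ge\alpha^2+\delta$ for some $\delta>0$, then $\mathrm{Var}\,m(s)\le\delta^{-1}E\,m'(s)^2$ for every bounded, continuously differentiable $m$.*

*(b) $\mathrm{Var}(s)\ge1/E\,\Phi''(s)_+$.*

*Proof.* Let $P$ be the distribution of $s$. For (a), put $w(x)=e^{-\alpha x-\Phi(x)}$ and $z(x)=e^{-\alpha x}\{\Phi'(x)+\alpha\}$. Then $w'=-ze^{-\Phi}$ and $z'(x)\ge\delta e^{-\alpha x}$. For $a<b$, the Cauchy–Schwarz inequality gives

$$\{m(b)-m(a)\}^2\le\{z(b)-z(a)\}\int_a^b\frac{m'(x)^2}{z'(x)}\,dx\ .$$

Integrating over $a<b$ yields

$$\mathrm{Var}\,m(s)\le\int\frac{m'(x)^2}{z'(x)}D(x)\,dx\ ,\qquad D(x)=\iint_{a<x<b}\{z(b)-z(a)\}\,P(da)P(db)\ .$$

When $a$ and $b$ are restricted to $(-M,M)$, with $M>|x|$, the double integral equals

$$P\big((-M,x)\big)\{w(x)-w(M)\}+P\big((x,M)\big)\{w(x)-w(-M)\}\le w(x)\ .$$

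By monotone convergence $D\le w$. Since $w/z'\le e^{-\Phi}/\delta$, part (a) follows.

For (b), note that $E\,\Phi''(s)_+>0$, because $\Phi$ cannot be concave. We may assume that this expectation and $\mathrm{Var}(s)$ are finite. Integration by parts gives

$$\int_a^b\Phi'^2e^{-\Phi}=\big[-\Phi'e^{-\Phi}\big]_a^b+\int_a^b\Phi''e^{-\Phi}\ .$$

Since $e^{-\Phi}$ is integrable, we can let $a\to-\infty$ and $b\to\infty$ along points at which $\Phi'(a)\le0\le\Phi'(b)$. Hence $E\,\Phi'(s)^2\le E\,\Phi''(s)_+$. A second integration by parts, along endpoints at which $|x|e^{-\Phi(x)}\to0$, gives $E\{(s-Es)\Phi'(s)\}=1$. The Cauchy–Schwarz inequality completes the proof. □
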